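\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\B}{\mathbb{B}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Frelu}{\mathcal{F}_{\textup{ReLU}}}
\DeclareMathOperator{\aco}{aco}

\title{Optimal fairness guarantees of integral probability metrics\\ with small discriminator classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

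\begin{document}
\maketitle

\begin{abstract}
Park et al.\ (2025) state that their ReLU integral probability metric (IPM) on a $d$-dimensional representation space linearly bounds the demographic parity gap of every $\beta$-H\"older prediction head, under any Lipschitz fair function, once $\beta>(d+3)/2$. We find the best exponent that any IPM can have in a guarantee of this kind, as an explicit function of $d$, $\beta$ and the metric entropy of the discriminator class. For $d\ge3$, a parametric IPM with a linear guarantee exists if $\beta>2d-1$ and does not exist if $\beta<2d-1$. Just below this threshold the required entropy exponent jumps from $0$ to $2/3$, and for $\beta\le d$ it equals that of the whole class of heads. The ReLU-IPM has exponent exactly $2/(d+3)$ however smooth the head is, so the stated guarantee is false. We also find the optimal exponents in a family that contains all ReLU and sigmoid networks of fixed architecture. The lower bounds come from a random prediction head built on many scales.
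\end{abstract}

\section{Introduction}

Many learning algorithms make two distributions similar by reducing an \textit{integral probability metric} \citep{muller},
\[
d_{\cF}(\cP,\cQ)=\sup_{f\in\cF}\Big|\int f\,d(\cP-\cQ)\Big|,
\]
where $\cF$ is a class of discriminators. In fair representation learning, $\cP$ and $\cQ$ are the laws of a representation in two sensitive groups. A user later chooses a prediction head $g$, and its unfairness under a \textit{fair function} $\phi:\R\to\R$ is
\[
\Delta\textup{DP}_\phi(g)=\Big|\int\phi\circ g\,d(\cP-\cQ)\Big|.
\]
Since $g$ is unknown during training, one wants a small class $\cF$ that controls this quantity for a large class of heads.

\citet{kim22} use single sigmoid neurons for this purpose. \citet{park25} use single ReLU neurons on the unit ball $\B$,
\[
\Frelu=\{x\mapsto(\theta^\top x+\theta_0)_+:\ \|\theta\|_2=1,\ |\theta_0|\le1\}.
\]
Their Theorem 5 states that, for every Lipschitz $\phi$ and every $g$ in the H\"older ball $\cH_d^\beta$ with $\beta\ne(d+3)/2$,
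\begin{equation}\label{eq:claim}
\Delta\textup{DP}_\phi(g)\le c\,d_{\Frelu}(\cP,\cQ)^{\min\{1,\,2\beta/(d+3)\}}.
\end{equation}
They also suggest trying other activation functions.

This paper determines how strong a guarantee of the form \eqref{eq:claim} can be when the discriminator class is chosen freely. Theorem \ref{thm:main} gives the best exponent for classes of any prescribed entropy exponent, for all $d\ge2$ and $\beta\ge1$. Table \ref{tab} lists the results for parametric classes. They show that \eqref{eq:claim} fails for $\beta>1$. Its linear case cannot be restored by a ReLU or sigmoid network of any fixed architecture. When $d\ge3$ and $\beta<2d-1$, it cannot be restored by any parametric class.

\begin{table}[ht]
\centering
\caption{Best fairness exponents for $d\ge2$ and $\beta\ge2$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Discriminator class & Exponent & Result\\
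\midrule
$\Frelu$ & $2/(d+3)$ & Theorem \ref{thm:relu}\\
Lipschitz, non-oscillating & $\beta/(2\beta+d-1)$ & Theorem \ref{thm:nets}\\
Bounded, non-oscillating & $\beta/(\beta+d-1)$ & Theorem \ref{thm:nets}\\
Any parametric class & $\min\{1,\max\{2/d,\ 2\beta/(\beta+2d-1)\}\}$ & Theorem \ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:review} reviews earlier work and Section \ref{sec:main} presents the main theorem. Sections \ref{sec:relu} and \ref{sec:nets} treat the ReLU-IPM and fixed architectures, and Section \ref{sec:conc} lists what remains open. All proofs are in the appendices.

\paragraph{Notations}
Throughout, $d\ge2$ and $\beta\ge1$, probability measures live on $\B$, and discriminator classes are uniformly bounded sets of Borel functions. The class $\cH^\beta_d$ is the unit ball of the space of functions on $\B$ with bounded derivatives up to order $\lceil\beta\rceil-1$, those of top order being H\"older with exponent $\beta-\lceil\beta\rceil+1$. Here $\lceil\cdot\rceil$ is the usual ceiling. We write $x=(y,s)\in\R^{d-1}\times\R$. Covering numbers are denoted by $\mathcal N$, absolutely convex hulls by $\aco$, and minima by $\wedge$. Constants $c,C$ and those implied by $\lesssim$ and $\asymp$ may depend on $d$, $\beta$ and the class under discussion.

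\section{Review of existing guarantees}\label{sec:review}

\paragraph{Parametric IPMs}
Using an approximation theorem of \citet{yang}, \citet[Theorem 2]{park25} prove
\begin{equation}\label{eq:holder}
d_{\cH^\beta_d}\lesssim d_{\Frelu}^{\min\{1,\,2\beta/(d+3)\}},\qquad\beta\ne(d+3)/2.
\end{equation}
\citet{park26} extend this to a leaky ReLU with learnable slope. The passage from \eqref{eq:holder} to \eqref{eq:claim} uses $|\E\phi(U)-\E\phi(V)|\le C|\E U-\E V|$, which does not hold for nonlinear $\phi$. The bound \eqref{eq:holder} is unaffected, and it does give \eqref{eq:claim} for smooth $\phi$ such as the identity and the sigmoid.

\paragraph{Sliced distances}
Taking the supremum of $\Delta\textup{DP}_\phi(g)$ over $1$-Lipschitz $\phi$ and linear $g$ of unit norm gives the max-sliced Wasserstein distance. \citet{bobkov} bound the Wasserstein distance by its power $2/(d+2)$. \citet{niles} prove that this power is sharp, and \citet{zighem} treats Wasserstein distances of all orders. Nonlinear slices appear in \citet{kolouri}. These works concern specified metrics, whereas we optimize over the discriminator class.

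\paragraph{Entropy bounds}
Limitations of small discriminator classes are studied by \citet{arora} and \citet{zhang}. A standard obstruction compares the entropy of the target class with that of the convex hull of $\cF$ \citep{carl,siegel}. The compositions $\phi\circ g$ have entropy exponent at most $\max\{1,d/\beta\}$, while convex hulls of parametric classes can have exponents arbitrarily close to $2$. This comparison therefore cannot rule out all parametric classes when $\beta>d/2$. Our obstruction extends to $\beta<2d-1$.

\paragraph{Dictionaries with polynomial phases}
Our constructions replace the head by a polynomial on each cell of a grid. This idea underlies chirplets \citep{candes} and surflets \citep{surflets}. Composite functions have also been studied in nonparametric estimation \citep{juditsky}.

\section{The optimal fairness exponent}\label{sec:main}

\subsection{Definition}

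The worst-case disparity of $\beta$-smooth heads is
\[
\Delta_\beta(\cP,\cQ)=\sup\big\{\Delta\textup{DP}_\phi(g):\ g\in\cH^\beta_d,\ \phi\text{ is $1$-Lipschitz}\big\}.
\]
For fixed $g$, the supremum over $\phi$ is the Wasserstein distance between the two score distributions. For scores in $[0,1]$ this is the strong demographic parity gap of \citet{jiang}, which \citet{park25} report as $\Delta\textup{SDP}$.

\begin{definition}
A class $\cF$ has a \textit{guarantee with exponent} $\gamma>0$ if there is a constant $C$ with $\Delta_\beta(\cP,\cQ)\le C\,d_\cF(\cP,\cQ)^\gamma$ for all $\cP,\cQ$. The guarantee is \textit{linear} if $\gamma=1$. The \textit{fairness exponent} $\gamma_\beta(\cF)$ is the supremum of such $\gamma$, or $0$ if there is none.
\end{definition}

Replacing $\cP$ by $\cQ+t(\cP-\cQ)$ and letting $t\to0$ shows that $\gamma_\beta(\cF)\le1$.

\begin{definition}
A class $\cF$ has \textit{size at most} $a>0$ if $\log\mathcal N(\cF,\|\cdot\|_\infty,\delta)\lesssim\delta^{-a}$ for $0<\delta\le1$. It is \textit{parametric} if $\mathcal N(\cF,\|\cdot\|_{L^1(\B)},\delta)\lesssim\delta^{-p}$ for some $p<\infty$.
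\end{definition}

Parametric classes include all Lipschitz images of bounded finite-dimensional sets and all bounded classes of finite pseudo-dimension. The class $\cH^\beta_d$ has size exactly $d/\beta$ \citep{kt}.

\subsection{Theoretical studies of the fairness exponent}

The constant in \eqref{eq:claim} may depend on $\phi$. The following proposition, proved in Appendix \ref{pf:single}, shows that this makes no difference.

\begin{proposition}\label{prop:single}
If $\cF$ has no guarantee with exponent $\gamma$, then there is a single Lipschitz function $\phi$ such that no constant $c$ satisfies $\Delta\textup{DP}_\phi(g)\le c\,d_\cF(\cP,\cQ)^\gamma$ for all $g\in\cH^\beta_d$ and all $\cP,\cQ$.
\end{proposition}

To state the main result, put
\[
\nu(\beta,a)=
\begin{cases}
\dfrac{\beta+2d-1}{2}, & 0<a\le2/3,\\[8pt]
\dfrac{\beta+2d-1}{2}-\Big(\dfrac32-\dfrac1a\Big)\big((\beta\wedge d)-1\big), & 2/3<a\le1,\\[8pt]
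d/a, & a>1.
\end{cases}
\]

\begin{theorem}[Optimal fairness exponent]\label{thm:main}
Let $d\ge2$ and $\beta\ge1$.
\begin{enumerate}
\item[(1)] For every $a>0$,
\[
\sup_{\cF\text{ of size at most }a}\gamma_\beta(\cF)=\min\Big\{1,\max\Big\{\frac2d,\ \frac{\beta}{\nu(\beta,a)}\Big\}\Big\}.
\]
If $\beta>\nu(\beta,a)$, some class of size at most $a$ has a linear guarantee.
\item[(2)] We have
\[
\sup_{\cF\text{ parametric}}\gamma_\beta(\cF)=\min\Big\{1,\max\Big\{\frac2d,\ \frac{2\beta}{\beta+2d-1}\Big\}\Big\}.
\]
If $\beta>2d-1$, some parametric class has a linear guarantee.
\end{enumerate}
\end{theorem}

The proof occupies Appendices \ref{pf:head}--\ref{pf:construct}. In the counterexamples, $\cQ$ is uniform and $1/2\le d\cP/d\cQ\le3/2$, so an overlap assumption does not help. The parametric classes that we construct have polynomial covering numbers even in the uniform norm.

Solving $\nu(\beta,a)=\beta$ gives the size needed for a linear guarantee.

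\begin{corollary}[Size required for a linear guarantee]\label{cor}
Let $d\ge3$. The infimum of those $a$ for which some class of size at most $a$ has a linear guarantee is
\[
a^*(\beta)=
\begin{cases}
d/\beta, & 1\le\beta\le d,\\[2pt]
2(d-1)/(\beta+d-2), & d\le\beta<2d-1,\\[2pt]
0, & \beta>2d-1.
\end{cases}
\]
\end{corollary}

\begin{remark}
For $(d+3)/2<\beta\le d$, the $d$ parameters of a ReLU neuron give linear control of the \emph{mean} score of every head, by \eqref{eq:holder}. Linear control of the score \emph{distributions} requires a class of the same size as $\cH^\beta_d$. Note also that $a^*$ is discontinuous, since it tends to $2/3$ as $\beta\uparrow2d-1$.
\end{remark}

\subsection{Idea of the proof}

Let $\phi$ have random slopes on intervals of length $1/N$. On a cube of side $h=N^{-1/\beta}$, the head is a polynomial up to an error $O(1/N)$, and about $Nh$ slopes are visible. A simple discriminator can match the polynomial on one cube and one Hadamard coefficient of the slopes. This captures a fraction $h^d(Nh)^{-1/2}$ of the oscillation, which exceeds $1/N$ exactly when $\beta>2d-1$.

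A discriminator with about $M$ parameters can match $M$ cubes along one level set together with $M$ coefficients. All these cubes see the same slopes, so the gain is $M\cdot\sqrt M$. This explains the critical size $2/3$. The main work is to show that no discriminator does better. For this we perturb the head on many scales, and we prove that a fixed discriminator is exponentially unlikely to match it on many cubes.

\section{Application 1: The fairness exponent of the ReLU-IPM}\label{sec:relu}

The ReLU-IPM gains nothing from smoothness of the head beyond Lipschitz continuity. One quadratic head shows this. The proof is in Appendix \ref{pf:relu}.

\begin{theorem}\label{thm:relu}
For every $\beta\ge1$ we have $\gamma_\beta(\Frelu)=2/(d+3)$, and this exponent is attained. Moreover, let $g(y,s)=c(s+\|y\|_2^2)\in\cH^\beta_d$ with $c>0$, and let $\phi(t)=t_+$. For every $N\ge1$ there are $\cP,\cQ$ with
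\[
\Delta\textup{DP}_\phi(g)\gtrsim N^{-1}\qquad\text{and}\qquad d_{\Frelu}(\cP,\cQ)\lesssim N^{-(d+1)/2}.
\]
\end{theorem}

By Proposition \ref{prop:single}, the first assertion disproves \eqref{eq:claim} for $\beta>1$. The second is an explicit counterexample to its linear case.

\section{Application 2: Networks of fixed architecture}\label{sec:nets}

The optimal classes in Theorem \ref{thm:main} contain rapidly oscillating functions. Standard networks of fixed architecture cannot oscillate in this way, and they face a stronger restriction.

\begin{definition}
A parametric class $\cF$ is \textit{non-oscillating of order $0$} if the functions $s\mapsto f(y,s)$ have total variation bounded uniformly in $y$ and $f\in\cF$. It is \textit{non-oscillating of order $1$} if it is uniformly Lipschitz and the derivatives of these functions have uniformly bounded total variation.
\end{definition}

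Consider a bounded subclass of a family definable in an o-minimal structure. It is parametric \citep[Corollary 2]{onshuus}. Its restrictions to lines, and their derivatives, have a bounded number of monotone pieces \citep[Chapters 3 and 7]{dries}. It is therefore non-oscillating of order $0$, and of order $1$ if it is uniformly Lipschitz. This applies to semialgebraic families. By \citet{wilkie}, it also applies to networks of any fixed depth and width with ReLU, leaky ReLU or sigmoid activations, with no bound on the weights.

\begin{theorem}\label{thm:nets}
Let $\beta\ge2$ and $k\in\{0,1\}$. Every non-oscillating class of order $k$ satisfies
\[
\gamma_\beta(\cF)\le\frac{\beta}{(k+1)\beta+d-1}.
\]
This exponent is attained by a non-oscillating class of order $k$ contained in a semialgebraic family.
\end{theorem}

The proof is in Appendix \ref{pf:nets}. For $k=1$, an optimal class consists of ReLUs of polynomials multiplied by tent functions. At $\beta=2$ and $k=1$ the bound is $2/(d+3)$, and $\Delta_\beta\gtrsim\Delta_2$ for $\beta\le2$. Hence the ReLU-IPM is optimal among classes of order $1$ exactly when $\beta\le2$.

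\section{Conclusion}\label{sec:conc}

We determined how the size of a discriminator class limits the fairness guarantee that it gives for smooth heads. We also found the exact exponents for the ReLU-IPM and for non-oscillating classes.

Three questions remain. (1) Theorem \ref{thm:main} identifies a supremum and does not settle the boundary cases of the linear guarantee, such as $\beta=2d-1$, or $d=2$ with $\beta\le3$. (2) The dimension is fixed, and we have not tracked how the constants depend on it. (3) We have not studied how to optimize efficiently over the classes constructed here.

\appendix

\section{Auxiliary lemmas}

For independent Rademacher signs $r_m$ we use Hoeffding's inequality,
\[
\mathbb P\Big(\Big|\sum_m r_mz_m\Big|>t\|z\|_2\Big)\le2e^{-t^2/2}.
\]
The first lemma is a standard form of an estimate of \citet{salem}.

\begin{lemma}\label{lem:flat}
Let $N\ge2$ and let $(r_m)_{|m|\le3N}$ be independent Rademacher signs. With probability at least $3/4$, every set $W$ of consecutive indices satisfies
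\[
\sup_{\vartheta\in\R}\Big|\sum_{m\in W}r_me^{im\vartheta}\Big|^2\le C|W|\log N,
\]
where $C$ is an absolute constant. We then call $r$ \emph{flat}.
\end{lemma}

\begin{proof}
There are $O(N^2)$ sets $W$, and each sum is $O(N^2)$-Lipschitz in $\vartheta$. Apply Hoeffding's inequality to the real and imaginary parts on a grid of mesh $N^{-2}$ in $[0,2\pi]$, and take a union bound.
\end{proof}

The next lemma is a version of the Plancherel formula for the Radon transform.

\begin{lemma}\label{lem:radon}
Let $B\in L^2(\R^d)$ have compact support and let $\psi\in C_c^\infty(\R)$. Then
\[
\int_{\R^{d-1}}\int_\R\Big|\int B(y,t)\,\psi(t+v+\zeta^\top y)\,dy\,dt\Big|^2dv\,d\zeta
\lesssim\|B\|_2^2\,\sup_{\lambda\ne0}|\lambda|^{1-d}|\widehat\psi(\lambda)|^2.
\]
\end{lemma}

\begin{proof}
The Fourier transform in $v$ of the inner integral is $\widehat\psi(\lambda)\widehat B(-\lambda\zeta,-\lambda)$. Apply Plancherel's theorem in $v$, substitute $\zeta'=\lambda\zeta$, and apply Plancherel's theorem to $B$.
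\end{proof}

The third lemma is proved by a Peierls-type count, as in percolation theory.

\begin{lemma}\label{lem:tree}
Consider the complete $D$-ary tree with levels $0,\dots,J$. A random set of \emph{heavy} vertices contains the root and no leaf. Suppose that every set $S$ of vertices on a common level $j\ge1$ is entirely heavy with probability at most $(e^3D^2)^{-|S|}$. Let $q\ge1$ be an integer. Then, with probability at least $1-e^{-q}$, some set of non-heavy vertices meets every root-to-leaf path exactly once and has at most $2^JDq$ vertices on each level.
\end{lemma}

\begin{proof}
Let $Z_j$ count the heavy vertices on level $j$ all of whose ancestors are heavy. Suppose that $j\ge1$ is the first level with $Z_j\ge2^jq$. Then $\sum_{i<j}Z_i<2^jq$. So some subtree containing the root has at most $2^{j+1}q$ vertices, of which exactly $2^jq$ lie on level $j$, and these are all heavy.

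The number of $n$-vertex subtrees containing the root is at most $\frac1n\binom{Dn}{n-1}\le(eD)^{n-1}$. Thus at most $(eD)^n$ such subtrees have $n$ or fewer vertices. The probability that a level $j$ as above exists is at most
\[
\sum_{j\ge1}(eD)^{2^{j+1}q}(e^3D^2)^{-2^jq}=\sum_{j\ge1}e^{-2^jq}\le e^{-q}.
\]
If there is no such level, take the first non-heavy vertex on each path. At most $DZ_{j-1}\le2^JDq$ of these lie on level $j$.
\end{proof}

\begin{lemma}\label{lem:hadamard}
Let $M\le n$ be powers of two. There is $\Sigma\subset\{-1,1\}^n$ with $|\Sigma|\le(2n)^M$ and $[-1,1]^n\subset\sqrt{n/M}\,\aco(\Sigma)$.
\end{lemma}

\begin{proof}
Expand $z\in[-1,1]^{n/M}$ in the rows of a Hadamard matrix. The coefficients have $\ell_2$-norm at most $1$, and hence $\ell_1$-norm at most $\sqrt{n/M}$. Let $\Sigma$ consist of all concatenations of $M$ signed rows. The claim follows because a product of convex hulls is the convex hull of the product.
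\end{proof}

\section{Proofs of Theoretical Results}

\subsection{Proof of Proposition \ref{prop:single}}\label{pf:single}

The claim is immediate if $d_\cF(\cP,\cQ)=0<\Delta_\beta(\cP,\cQ)$ for some pair. Otherwise consider the functionals
\[
\phi\mapsto d_\cF(\cP,\cQ)^{-\gamma}\int\phi\circ g\,d(\cP-\cQ),
\]
indexed by $g\in\cH_d^\beta$ and by pairs with $d_\cF(\cP,\cQ)>0$. They are bounded and linear on the Banach space of Lipschitz functions vanishing at $0$. By assumption their norms are unbounded. The uniform boundedness principle gives one $\phi$ on which their values are unbounded. \qed

\subsection{A random prediction head}\label{pf:head}

Fix an integer $J\ge1$ and let $R\ge2$ be an integer. Constants may now depend on $J$, but never on $R$.

\paragraph{The cubes}
Put $\ell_j=d^{-1/2}(2R)^{-j}$. The only cube of level $0$ is $K_0=[-\ell_0/2,\ell_0/2]^d$. For $1\le j\le J$, cut each cube of level $j-1$ into $R^d$ cubes of side $2\ell_j$. The concentric cubes of side $\ell_j$ are its children and have level $j$. Cubes of level $J$ are called leaves, and $E$ is their union. Set
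\[
h=\ell_J,\qquad N=8h^{-\beta}.
\]
Then $|E|=\ell_0^d2^{-Jd}\asymp1$, $Nh\ge8$, $R\le N^{1/J}$ and $\log N\asymp\log R$.

\paragraph{The head}
Fix $\omega\in C_c^\infty((-1,1)^d)$ equal to $1$ on $[-3/4,3/4]^d$. For each cube $K$ of positive level, with center $x_K=(y_K,s_K)$ and side $\ell_K$, draw $(\xi_K,\tau_K)$ independently and uniformly from $[0,c_0]^{d-1}\times[0,c_0]$. Define
\begin{equation}\label{eq:head}
g(x)=s+\sum_K\ell_K^\beta\,\omega\Big(\frac{x-x_K}{\ell_K}\Big)\Big(\tau_K+\xi_K^\top\frac{y-y_K}{\ell_K}\Big).
\end{equation}
Terms of the same level have disjoint supports, so the $\beta$-H\"older norm of $g$ is bounded by a constant. Choose $c_0\le1/d$, independent of $R$, so small that every subsum of the terms indexed by $K$, and its gradient, have norm at most $1/2$ everywhere. In particular $\partial_sg\ge1/2$. Within distance $h/4$ of a leaf, only that leaf and its ancestors contribute, each with $\omega=1$. There $\partial_sg=1$.

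\paragraph{The two distributions}
Let $\eta$ be the $d$-th derivative of a nonzero real function in $C_c^\infty((0,1/2))$. Then $|\widehat\eta(\lambda)|^2\lesssim|\lambda|^{d-1}$ on $\R$. With Rademacher signs $r_m$ independent of each other and of $g$, put
\[
\rho(t)=\sum_{|m|\le3N}r_m\,\eta(Nt-m),\qquad\sigma=\mathsf D\big(\ind_E\cdot\rho\circ g\big),
\]
where
\[
\mathsf Df(y,s)=f\big(y,s+\tfrac1{2N}\big)-2f(y,s)+f\big(y,s-\tfrac1{2N}\big).
\]
The function $\sigma$ is bounded by a constant, is supported in $\B$ and has integral zero. Let $\cQ$ be uniform on $\B$, and let $d\cP=(1+c\sigma)\,d\cQ$ with a constant $c>0$ such that $|c\sigma|\le1/2$. For bounded $f$,
\begin{equation}\label{eq:pair}
\int f\,d(\cP-\cQ)=c'\int_E\mathsf Df\cdot\rho(g)\,dx.
\end{equation}

The support of $\rho$ is disjoint from its translates by $\pm1/(2N)$. Since $\partial_sg=1$ near $E$, we get $\mathsf D(\rho\circ g)\cdot\rho(g)=-2\rho(g)^2$ on $E$. The function $\rho^2$ has period $1/N$ on the range of $g$, and leaves have height at least $8/N$. Hence $\int_E\rho(g)^2\gtrsim1$. As $\rho/N$ has a bounded Lipschitz constant, every realization satisfies
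\begin{equation}\label{eq:unfair}
\Delta_\beta(\cP,\cQ)\gtrsim N^{-1}.
\end{equation}

The next lemma bounds what a fixed discriminator can detect. For bounded $b$ on $K_0$, $1\le j\le J$ and $q\ge1$, define
\begin{align*}
\mu_j(b)&=N^{-d/2}\,\ell_j^{-(\beta-1)(d-1)/2}\max_{K\text{ of level }j}\|b\|_{L^2(K)},\\
\Gamma_j(q)&=\min\big\{q^{3/2},\ q\,\ell_j^{(1-(\beta\wedge d))/2},\ \ell_j^{-d+(1-\beta)/2}\big\}.
\end{align*}

\begin{lemma}\label{lem:key}
Let $b$ be deterministic and let $q\ge1$ be an integer. Outside an event of probability at most $2e^{-q}$, either $r$ is not flat or
\[
\Big|\int_Eb\,\rho(g)\,dx\Big|\le CR^{3d}\max_{1\le j\le J}\mu_j(b)\,\Gamma_j(q).
\]
The constant $C$ does not depend on $b$, $q$ or $R$.
\end{lemma}

\begin{proof}
Write $\mu_j=\mu_j(b)$. For a cube $K$ of level $j\ge1$ and side $\ell=\ell_j$, put
\[
I_m(K)=\int_{E\cap K}b\,\eta(Ng-m)\,dx,\qquad
X_K=\sum_mI_m(K)^2+\ell^{\beta-1}\Big(\sum_mr_mI_m(K)\Big)^2.
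\]

\emph{Step 1: one cube.}
Fix a flat $r$ and all variables other than $(\xi_K,\tau_K)$. Let $\E_K$ be the expectation over this pair. We claim that
\begin{equation}\label{eq:mean}
\E_KX_K\lesssim\mu_j^2\log N.
\end{equation}
Let $g_0$ be \eqref{eq:head} without the term of $K$. On $K$ we have
\[
g=g_0+v+\zeta^\top(y-y_K),\qquad v=\ell^\beta\tau_K,\quad\zeta=\ell^{\beta-1}\xi_K,
\]
and $|g-g_0|\le\ell^\beta$. The density of $(v,\zeta)$ is at most $C\ell^{-\beta-(\beta-1)(d-1)}$.

The map $x\mapsto(y-y_K,g_0(x))$ is injective because $\partial_sg_0\ge1/2$, and its Jacobian is $1$ on $E\cap K$. It carries $b\,\ind_{E\cap K}$ to a function $B(y,t)$ with $\|B\|_2\le\|b\|_{L^2(K)}$. This function vanishes for $t$ outside an interval of length $O(\ell)$.

For a set $W$ of consecutive indices, put
\[
\psi_W(t)=\sum_{m\in W}r_m\eta(Nt-m),\qquad B_W=B\cdot\ind\{\operatorname{dist}(t,W/N)\le2\ell^\beta\}.
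\]
Since $1/N\le\ell^\beta$,
\[
\sum_{m\in W}r_mI_m(K)=\int B_W(y,t)\,\psi_W(t+v+\zeta^\top y)\,dy\,dt.
\]
Flatness and the choice of $\eta$ give $|\lambda|^{1-d}|\widehat\psi_W(\lambda)|^2\lesssim N^{-d-1}|W|\log N$. Lemma \ref{lem:radon} therefore yields
\begin{equation}\label{eq:window}
\E_K\Big(\sum_{m\in W}r_mI_m(K)\Big)^2\lesssim\frac{|W|\log N}{N\ell^\beta}\,N^{-d}\ell^{-(\beta-1)(d-1)}\|B_W\|_2^2.
\end{equation}
Sum \eqref{eq:window} over singletons and use $\sum_m\|B_{\{m\}}\|_2^2\lesssim N\ell^\beta\|B\|_2^2$. This bounds the first term of $X_K$.

For the second term, cut the index set into consecutive blocks $W$ of length $\lceil N\ell^\beta\rceil$, the last possibly shorter. Then $\sum_W\|B_W\|_2^2\lesssim\|B\|_2^2$, and $B_W\ne0$ for only $O(\ell^{1-\beta})$ blocks. The Cauchy--Schwarz inequality over these blocks and \eqref{eq:window} complete the proof of \eqref{eq:mean}.

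\emph{Step 2: leaves.}
The layers $\{0<Ng-m<1/2\}$ are disjoint. Each meets a leaf $K$ in volume at most $h^{d-1}/N$, and only $O(Nh)=O(h^{1-\beta})$ of them meet it. Two applications of the Cauchy--Schwarz inequality give the deterministic bound
\[
X_K\lesssim\sum_mI_m(K)^2\lesssim h^{d-1}N^{-1}\|b\|_{L^2(K)}^2\lesssim\mu_J^2.
\]

\emph{Step 3: a partition of $E$.}
Let $T=C_1R^{2d}\log N$ with $C_1$ a large constant. Call a cube of level $j\ge1$ heavy if $X_K>T\mu_j^2$, and declare $K_0$ heavy. By Step 2, no leaf is heavy.

Condition on a flat $r$ and on the variables of all levels other than $j$. The quantities $X_K$ of level $j$ are then independent. By \eqref{eq:mean} and Markov's inequality, each of these cubes is heavy with probability at most $e^{-3}R^{-2d}$. Thus Lemma \ref{lem:tree} applies, given $r$, with $D=R^d$.

Put $n=2^JR^dq$. Outside an event of probability $e^{-q}$, if $r$ is flat there are sets $S_j$ of non-heavy cubes of level $j$ such that
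\[
|S_j|\le n\wedge\ell_j^{-d}
\]
and the sets $E\cap K$ with $K\in\bigcup_jS_j$ partition $E$.

\emph{Step 4: summation.}
For a set $S$ of cubes of level $j$, put
\[
Y_S=\sum_mr_m\sum_{K\in S}I_m(K),\qquad V_S=\sum_m\Big(\sum_{K\in S}I_m(K)\Big)^2.
\]
The cubes with $I_m(K)\ne0$ are disjoint and lie in $K_0\cap\{|g-m/N|\le C\ell_j\}$, which has volume $O(\ell_j)$. So there are $O(\ell_j^{1-d})$ of them for each $m$, and
\begin{equation}\label{eq:overlap}
V_S\lesssim\big(|S|\wedge\ell_j^{1-d}\big)\sum_{K\in S}\sum_mI_m(K)^2.
\end{equation}

The sets $S_j$ depend on $r$, so we bound all candidates at once. There are at most $\exp(Cn\log N)$ pairs $(j,S)$ with $|S|\le n$. Condition on $g$ alone and apply Hoeffding's inequality. Outside an event of probability $e^{-q}$, all these pairs satisfy $|Y_S|\lesssim\sqrt{nV_S\log N}$.

Suppose that $r$ is flat and that neither exceptional event occurs. Since the cubes of $S_j$ are not heavy, \eqref{eq:overlap} gives
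\[
|Y_{S_j}|\lesssim\sqrt{T\log N}\,\mu_j\min\big\{n^{3/2},\ n\,\ell_j^{(1-d)/2}\big\}.
\]
The second term of $X_K$ and the triangle inequality give
\[
|Y_{S_j}|\le\sqrt T\,\mu_j\,\big(n\wedge\ell_j^{-d}\big)\,\ell_j^{(1-\beta)/2}.
\]
Together these show $|Y_{S_j}|\lesssim R^{5d/2}(\log N)\,\mu_j\Gamma_j(q)\lesssim R^{3d}\mu_j\Gamma_j(q)$. Finally, $\int_Eb\,\rho(g)=\sum_{j=1}^JY_{S_j}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: impossibility}\label{pf:lower}

Suppose that, for every $J$ and $R$, some realization of the construction satisfies
\begin{equation}\label{eq:goal}
d_\cF(\cP,\cQ)\lesssim N^{-\kappa+4d/J}.
\end{equation}
By \eqref{eq:unfair}, letting $R\to\infty$ shows that any guarantee has $\gamma(\kappa-4d/J)\le1$. Letting $J\to\infty$ gives $\gamma_\beta(\cF)\le1/\kappa$. So it suffices to prove \eqref{eq:goal} with the appropriate $\kappa$. We will use
\begin{equation}\label{eq:mu}
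\mu_j(\mathsf Df)\le4\|f\|_\infty\,(N\ell_j^\beta)^{-d/2}\,\ell_j^{(\beta+2d-1)/2},
\end{equation}
which follows from $\|\mathsf Df\|_{L^2(K)}\le4\|f\|_\infty\ell_j^{d/2}$.

\paragraph{(1) Classes of size at most $a$.}
If $a>1$ and $\beta>d$, the asserted bound is $1$ and there is nothing to prove. Exclude this case and write $\nu=\nu(\beta,a)$.

Take $2^{-i}$-nets of $\cF$ for $0\le i\le\lceil d\log_2N\rceil$. By telescoping, each $f\in\cF$ is within $N^{-d}$, uniformly, of a sum with one term for each $i$. The $i$-th term has norm $O(2^{-i})$ and belongs to a fixed set of at most $\exp(C2^{ia})$ functions.

For every possible $i$-th term $f'$, apply Lemma \ref{lem:key} with $b=\mathsf Df'$ and $q_i=\lceil C'2^{ia}\rceil$. For large $C'$ the exceptional probabilities sum to at most $1/4$. By Lemma \ref{lem:flat}, some realization satisfies all the resulting bounds. Since $2^{-i}\lesssim q_i^{-1/a}$, equations \eqref{eq:pair} and \eqref{eq:mu} give
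\begin{equation}\label{eq:chain}
d_\cF(\cP,\cQ)\lesssim N^{-d}+R^{3d}(\log N)\max_j\Big[(N\ell_j^\beta)^{-d/2}\ell_j^{(\beta+2d-1)/2}\sup_{q\ge1}q^{-1/a}\Gamma_j(q)\Big].
\end{equation}
Using the first entry of $\Gamma_j$, its first two entries, and its last two entries respectively,
\[
\sup_{q\ge1}q^{-1/a}\Gamma_j(q)\le
\begin{cases}
1,&a\le2/3,\\
\ell_j^{-(3/2-1/a)((\beta\wedge d)-1)},&2/3<a\le1,\\
\ell_j^{(1-\beta)/2-d+d/a},&a>1,\ \beta\le d.
\end{cases}
\]
In all three cases the bracket in \eqref{eq:chain} is at most $(N\ell_j^\beta)^{-d/2}\ell_j^{\nu}$. This expression is monotone in $\ell_j\in[h,1]$, so it is $O(N^{-d/2}+N^{-\nu/\beta})$. As $R^{3d}\log N\lesssim N^{4d/J}$, we obtain \eqref{eq:goal} with $\kappa=\min\{d/2,\nu/\beta\}$.

\paragraph{(2) Parametric classes.}
Take an $N^{-2d}$-net of $\cF$ in $L^1$, consisting of $N^{O(1)}$ elements of $\cF$. For each element $f$, apply Lemma \ref{lem:key} with $b=\mathsf Df$ and $q=\lceil C\log N\rceil$. Since $\sigma$ is bounded and $\Gamma_j(q)\le q^{3/2}$, some realization satisfies
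\begin{equation}\label{eq:param}
d_\cF(\cP,\cQ)\lesssim N^{-2d}+N^{4d/J}\sup_{f\in\cF}\max_j\mu_j(\mathsf Df).
\end{equation}
By \eqref{eq:mu}, this gives \eqref{eq:goal} with $\kappa=\min\{d/2,(\beta+2d-1)/(2\beta)\}$. \qed

\subsection{Proof of Theorem \ref{thm:main}: constructions}\label{pf:construct}

In this subsection $j\ge1$ indexes dyadic scales and $N=2^j$.

\paragraph{From expansions to discriminators}
Suppose that there are numbers $\lambda>0$ and $\alpha\ge0$, and finite sets $\cA_j$ of functions bounded by $1$, with the following property. Every $\phi\circ g$, with $\phi$ $1$-Lipschitz and $g\in\cH^\beta_d$, equals a constant plus $\sum_{j\ge1}v_j$, where
\begin{equation}\label{eq:expansion}
\|v_j\|_\infty\lesssim N^{-1},\qquad v_j\in CN^{\lambda-1}\aco(\cA_j),\qquad\log|\cA_j|\lesssim jN^{\alpha}.
\end{equation}
For $\epsilon>0$ put
\[
w_j=2^{-j(\alpha/a+\epsilon)},\qquad\cF=\{0\}\cup\bigcup_jw_j\cA_j.
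\]
The zero function and the sets $w_j\cA_j$ with $w_j>\delta$ form a uniform $\delta$-net of $\cF$. These indices satisfy $j\lesssim\log(1/\delta)$ and $\log|\cA_j|\lesssim w_j^{-a}\le\delta^{-a}$. So $\cF$ has size at most $a$. If $\alpha=0$, its uniform covering numbers are polynomial.

Put $\kappa=\lambda+\alpha/a+\epsilon$, and choose $\epsilon$ so that $\kappa\ne1$. Then
\begin{equation}\label{eq:sum}
\Delta_\beta\lesssim\sum_{j\ge1}\min\big\{2^{-j},\ 2^{j(\kappa-1)}d_\cF\big\}\lesssim d_\cF^{\min\{1,1/\kappa\}}.
\end{equation}
Since $\epsilon$ can be arbitrarily small, it remains to find suitable expansions.

\paragraph{The exponent $2/d$}
Extend $u=\phi\circ g$ to a Lipschitz function on $[-2,2)^d$. Let $u_0=u(0)$, and let $u_j$ be the average of $u$ on each dyadic cube of side $1/N$. The difference $v_j=u_j-u_{j-1}$ is $O(1/N)$ and is constant on each of $(4N)^d$ cubes. Lemma \ref{lem:hadamard} with $M=1$ gives \eqref{eq:expansion} with $\lambda=d/2$ and $\alpha=0$.

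\paragraph{An expansion adapted to the head}
Put $h=2^{-\lceil j/\beta\rceil}$, so that $h\asymp N^{-1/\beta}$ and $Nh\ge1$. A \emph{cell} of stage $j$ is a nonempty intersection of $\B$ with a half-open dyadic cube of side $h$. For each cell $K$, take the Taylor polynomial of $g$ of degree $\lceil\beta\rceil-1$ at a point of $K$, and round its monomial coefficients to multiples of $1/N$. The result $p_{j,K}$ satisfies $|g-p_{j,K}|\lesssim1/N$ on $K$, and it has $N^{O(1)}$ possible values as $g$ varies. At stage $0$ put $p_{0,K}=0$.

Let $\phi_j$ be the piecewise linear interpolant of $\phi$ on $2^{-j}\Z$, and set $u_j=\phi_j\circ p_{j,K}$ on $K$. Then $u_0$ is constant and $\|u_j-\phi\circ g\|_\infty\lesssim1/N$. Put $v_j=u_j-u_{j-1}$.

For a bounded sequence $z$, let $\phi^z$ be the continuous function with $\phi^z(0)=0$ and slope $z_m$ on $[m/N,(m+1)/N]$. Let $\tilde\phi^z$ be its piecewise linear interpolant on $(2/N)\Z$. With $K'$ the cell of stage $j-1$ containing $K$, define
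\[
U_Kz=N\,\ind_K\cdot\big(\phi^z\circ p_{j,K}-\tilde\phi^z\circ p_{j-1,K'}\big).
\]
This map is linear in $z$. Both polynomials are within $O(1/N)$ of $g$ on $K$. Hence $\|U_Kz\|_\infty\le C_2\|z\|_\infty$, and $U_Kz$ depends only on those $z_m$ for which $m/N$ is within $O(1/N)$ of $g(K)$. If $z$ is the sequence of slopes of $\phi_j$, then $\|z\|_\infty\le1$ and
\begin{equation}\label{eq:vj}
v_j=N^{-1}\sum_KU_Kz.
\end{equation}

\paragraph{The case $a\le1$}
The set $g(K)\subset[-1,1]$ has diameter $O(h)$. So there are $O(1/h)$ fixed, overlapping windows of $n$ consecutive integers such that each $U_K$ depends only on the coordinates in one window. Here $n$ is a power of two with $Nh\le n\lesssim Nh$. Assign each cell to such a window.

Let $M$ be a power of two with $M\le(Nh)\wedge h^{1-d}$. Split the cells assigned to each window into as few groups of at most $M$ cells as possible. The total number of groups is $O(h^{-d}/M+1/h)=O(h^{-d}/M)$.

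For a group $S$, apply Lemma \ref{lem:hadamard} to the restriction of $z$ to its window. This shows that $\sum_{K\in S}U_Kz$ lies in $C_2\sqrt{n/M}$ times the absolutely convex hull of the functions
\[
C_2^{-1}\sum_{K\in S}U_Kz',\qquad z'\in\Sigma,
\]
where $z'$ is extended by zero outside the window. These functions are bounded by $1$ because the cells are disjoint.

Let $\cA_j$ consist of all such functions, as $g$ ranges over $\cH_d^\beta$. Each is specified by a window, at most $M$ cells, at most $2M$ rounded polynomials and an element of $\Sigma$. Hence $\log|\cA_j|\lesssim jM$, and by \eqref{eq:vj},
\[
v_j\in CN^{-1}h^{-d}\sqrt{Nh}\,M^{-3/2}\aco(\cA_j).
\]
If $M\asymp N^\alpha$, this is \eqref{eq:expansion} with
\[
\lambda=\frac{\beta+2d-1}{2\beta}-\frac{3\alpha}2.
\]
For $a\le2/3$, and for part (2) of the theorem, take $M=1$ and $\alpha=0$. For $2/3<a\le1$, take $M=(Nh)\wedge h^{1-d}$, so that $\alpha=((\beta\wedge d)-1)/\beta$. In both cases $\lambda+\alpha/a=\nu(\beta,a)/\beta$.

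\paragraph{The case $a>1$}
If $\beta>d$, then $\nu(\beta,1)=(\beta+d)/2<\beta$, so a class of size at most $1$ already has a linear guarantee.

Let $\beta\le d$. Only $O(N)$ coordinates of $z$ occur in \eqref{eq:vj}, and they form a convex combination of sign vectors $z'$. Let $\cA_j$ consist of all functions $C_2^{-1}\sum_KU_Kz'$, as $g$ and $z'$ vary. Then $\log|\cA_j|\lesssim N+jh^{-d}\lesssim jN^{d/\beta}$. This is \eqref{eq:expansion} with $\lambda=0$ and $\alpha=d/\beta$, and again $\lambda+\alpha/a=\nu(\beta,a)/\beta$.

By \eqref{eq:sum}, these classes approach the exponents in the theorem. When $\nu(\beta,a)<\beta$, a small $\epsilon$ gives $\kappa<1$ and a linear guarantee. \qed

\subsection{Proof of Corollary \ref{cor}}

Since $2/d<1$, Theorem \ref{thm:main} shows that $\nu(\beta,a)\le\beta$ is necessary for a linear guarantee, and that $\nu(\beta,a)<\beta$ is sufficient. If $\beta>2d-1$, the strict inequality holds for every $a$. If $d\le\beta<2d-1$, then $\nu\le\beta$ is equivalent to $(d-1)/a\le(\beta+d-2)/2$. If $\beta<d$, then $\nu\ge d>\beta$ for $a\le1$, so $\nu\le\beta$ is equivalent to $a\ge d/\beta$. In the last two cases $\nu<\beta$ whenever $a>a^*(\beta)$. \qed

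\subsection{Proof of Theorem \ref{thm:relu}}\label{pf:relu}

The functions $\phi\circ g-\phi(0)$ lie in a fixed multiple of $\cH^1_d$. Thus \eqref{eq:holder} with $\beta=1$ gives a guarantee with exponent $2/(d+3)$.

For the converse, let $G(x)=s+\|y\|_2^2$. Fix a smooth $\chi$ supported in $\{\|y\|_2<1/4\}$ with integral $1$. For $\rho\in C_c^\infty((-1/4,1/4))$, put $\sigma=\chi(y)\rho''(G)$. Then $\sigma$ is supported in $\B$, and
\[
\int\sigma=0,\qquad\int\phi(G)\,\sigma=\int\phi\,\rho''.
\]
In both choices below $\|\rho''\|_1\lesssim1$. So $c\sigma\,dx=\cP-\cQ$ for some probability measures $\cP,\cQ$ and a constant $c>0$.

Let $f=(\theta^\top x+\theta_0)_+\in\Frelu$. If $\theta_d=0$, then $\int f\sigma=0$. Otherwise the kink of $f$ is the graph $s=l(y)$ of an affine function, and two integrations by parts in $s$ give
\[
\int f\sigma=|\theta_d|\int\chi(y)\,\rho\big(\|y\|_2^2+l(y)\big)\,dy.
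\]
The Fourier transform of $y\mapsto e^{i\lambda(\|y\|_2^2+l(y))}$ has constant modulus $C|\lambda|^{-(d-1)/2}$. The integral of this function against $\chi$ is therefore $O((1+|\lambda|)^{-(d-1)/2})$, uniformly in $l$. Fourier inversion for $\rho$ gives
\[
d_{\Frelu}(\cP,\cQ)\lesssim\int|\widehat\rho(\lambda)|\,(1+|\lambda|)^{-(d-1)/2}\,d\lambda.
\]

First take $\rho(t)=N^{-2}\eta_0(t)\cos Nt$, where $\eta_0\in C_c^\infty((-1/4,1/4))$ is nonnegative and nonzero. Then $d_{\Frelu}\lesssim N^{-(d+3)/2}$. For $\phi(t)=N^{-1}\cos Nt$,
\[
\Big|\int\phi\,\rho''\Big|=N^{-1}\int\eta_0(t)\cos^2(Nt)\,dt\gtrsim N^{-1}.
\]
A constant multiple of $G$ lies in $\cH^\beta_d$, so $\Delta_\beta\gtrsim1/N$. Hence $\gamma_\beta(\Frelu)\le2/(d+3)$.

Next take $\rho(t)=N^{-1}\eta_1(Nt)$, where $\eta_1$ is the $d$-th derivative of a function in $C_c^\infty((-1/4,1/4))$ and $\eta_1(0)=1$. The function $|\widehat\eta_1(\lambda)|\,|\lambda|^{-(d-1)/2}$ is integrable, so $d_{\Frelu}\lesssim N^{-(d+1)/2}$. On the other hand, $\int t_+\rho''(t)\,dt=\rho(0)=1/N$. \qed

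\subsection{Proof of Theorem \ref{thm:nets}}\label{pf:nets}

\paragraph{Impossibility}
We use the construction of Appendix \ref{pf:head}. Translating a univariate function of total variation $V$ by $t$ changes it by at most $V|t|$ in $L^1$. Apply this to $f(y,\cdot)$ if $k=0$ and to its derivative if $k=1$. On $K_0$ we obtain
\[
|\mathsf Df|\lesssim N^{-k},\qquad\int|\mathsf Df(y,s)|\,ds\lesssim N^{-k-1}.
\]
Thus $\|\mathsf Df\|_{L^2(K)}^2\lesssim\ell_j^{d-1}N^{-2k-1}$ for every cube $K$ of level $j$. Since $\beta\ge2$ and $\ell_j\ge h$,
\[
\mu_j(\mathsf Df)\lesssim N^{-k-(d+1)/2}\,\ell_j^{(d-1)(2-\beta)/2}\lesssim N^{-k-1-(d-1)/\beta}.
\]
Now \eqref{eq:param} gives \eqref{eq:goal} with $\kappa=k+1+(d-1)/\beta$.

\paragraph{Construction for $k=0$}
In \eqref{eq:vj}, expand $z$ in coordinate vectors $\mathbf e_m$. Let $\cF$ consist of all functions $U_K\mathbf e_m$, over all stages and heads. Each is the indicator of a cell times a difference of two ramp functions of polynomials of bounded degree. So $\cF$ is a bounded subclass of one semialgebraic family.

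Each of the $O(h^{-d})$ cells uses $O(Nh)$ coordinates, so $v_j\in Ch^{1-d}\aco(\cF)$. Hence \eqref{eq:sum} holds with $\kappa=1+(d-1)/\beta$.

\paragraph{Construction for $k=1$}
Put $\Lambda_{v,h}(x)=\prod_{i=1}^d(1-|x_i-v_i|/h)_+$. Let $\cF$ consist of those functions $\Lambda_{v,h}\cdot p_+$, with $v\in\R^d$, $h>0$ and $p$ a polynomial of degree less than $\beta$, that are $1$-Lipschitz and bounded by $1$ on $\B$. This family is semialgebraic.

Let $g\in\cH^\beta_d$, let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, and let $0<h\le1$. The functions $\Lambda_{v,h}$ with $v\in h\Z^d$ sum to $1$, and $O(h^{-d})$ of them are nonzero on $\B$. On the part of each support in $\B$, a Taylor polynomial $p_v$ approximates $g$ within $O(h^\beta)$, has bounded gradient, and takes values in an interval $[t_v,t_v+Ch]$. Linear interpolation on this interval gives
\[
\phi(t)=\phi(t_v)+\sum_{0\le i\le Ch^{1-\beta}}c_{v,i}\,(t-t_v-ih^\beta)_++O(h^\beta),\qquad|c_{v,i}|\le2,\quad|\phi(t_v)|\lesssim1.
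\]
The functions $h\Lambda_{v,h}$ and $\Lambda_{v,h}\cdot(p_v-t_v-ih^\beta)_+$ lie in a fixed multiple of $\cF$, because the factor multiplying $\Lambda_{v,h}$ is $O(h)$ on its support. Summing over $v$ and using $\beta\ge2$,
\[
\Delta_\beta\lesssim h^\beta+h^{-d}\big(h^{-1}+h^{1-\beta}\big)d_\cF\lesssim h^\beta+h^{1-d-\beta}d_\cF.
\]
Take $h^{2\beta+d-1}=d_\cF\wedge1$, or let $h\to0$ if $d_\cF=0$. This gives $\Delta_\beta\lesssim d_\cF^{\beta/(2\beta+d-1)}$. \qed

\end{document}
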